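# A covering proof for the complete optimal set of $p$-$k$-max location problems on networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$-$k$-max problem asks for $p$ points of a network that minimize the $k$th largest weighted distance from $n$ customers to their nearest point. For fixed $p$ and $k\le n-p$, Schnepper, Klamroth, Puerto and Stiglmayr showed that the optimal set is a union of convex hulls of elements of a finite dominating set (FDS) of polynomial size. This paper gives a short, self-contained proof in which path lengths are compared with a single number, the optimal value. It shows that the optimal set consists of $\mathcal O(m^pn^p)$ products of edge segments, where $m$ is the number of edges. Their corners form an FDS of size $\mathcal O(m^pn^p)$, in place of the earlier $\mathcal O(m^pn^{2p})$, and a family of examples attains this order. The original form of the theorem follows in a few lines.

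**Keywords:** Network location; Outliers; $k$-max function; Covering; Finite dominating set; Complete optimal set

## 1. Introduction

In a center problem, a few remote customers may dictate where the facilities go. The $p$-$k$-max problem limits this effect by ignoring the $k-1$ largest weighted distances. Its optimal solutions are often far from unique, and a planner who wants to choose among them needs a finite description of all of them.

Schnepper et al. [11] gave such a description for the nontrivial range $k\le n-p$. They subdivide each product of $p$ edges by an arrangement of hyperplanes and show that the optimal set is the union of the convex hulls of optimal vertices lying in a common cell (Theorem 4.9 of [11] and the discussion after it). For fixed $p$, their FDS has $\mathcal O(m^pn^{2p})$ elements. The proof classifies the breakpoints of the objective function, establishes linearity on the cells, and uses results from [12] to fix one facility.

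The tools used here come from covering problems. The link between centers and coverings is classical [4,9], and its version for quantile objectives is studied in [2]. The points at a prescribed distance from a customer are the network intersect points of Church and Meadows [5]; see also the pseudo-equilibria of [6]. Sliding a facility to such a point without losing a customer is a standard way to find *one* solution, as in [13, Observation 1]. Boxes in products of edges appear in the $p$-center feasibility test of [1]. For center problems in $\mathbb R^d$ without outliers, Long [8, Theorem 2.3] writes the whole optimal set as a union of Cartesian products, indexed by partitions of the customers, of which there are exponentially many. To my recollection, Schnepper's thesis [10] also generates alternative optima by shifting facilities; I have not been able to compare that treatment in detail. None of these ideas is claimed as new.

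The contribution of this paper is to show that sliding yields the full theorem of [11], with better bounds. Given an optimal solution, record which routes from customers to facilities have weighted length at most the optimal value. The solutions for which these routes stay that short form a box, all of them are optimal, and each edge admits at most $2n+1$ records. Thus the optimal set is described and computed without linearity regions, arrangements or incidence graphs. The subdivision of [11] is introduced only to recover the original wording, and no result of [11] or [12] is assumed.

Section 2 fixes the notation. Section 3 locates one facility of every optimal solution, and Section 4 proves the main theorem. Section 5 adds an algorithm and a matching lower bound on the number of boxes. Section 6 concludes.

## 2. Notation and problem definition

Let $G$ be a simple, connected, undirected graph with $m$ edges of positive length. Distinct nodes $v_1,\dots,v_n$ are *customers* with weights $w_i>0$; there may be further nodes. The points on the edges form a compact metric space $A(G)$ with shortest path distance $d$.

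A point of an edge $e=[v_a,v_b]$ of length $l$ is written $x=(e,t)$ with $t\in[0,1]$. A node may be written in this way on any of its edges. The $2n$ *route functions* of $e$ are
$$
d^w_+(v_i,x)=w_i\big(d(v_i,v_a)+tl\big),\qquad d^w_-(v_i,x)=w_i\big(d(v_i,v_b)+(1-t)l\big),\qquad i=1,\dots,n .
$$
They are affine and non-constant in $t$, and the weighted distance is
$$
d^w(v_i,x):=w_i\,d(v_i,x)=\min\{d^w_+(v_i,x),\,d^w_-(v_i,x)\}. \tag{1}
$$

A *solution* is a tuple $X=(x_1,\dots,x_p)\in A(G)^p$ of facilities. Put $d^w(v_i,X)=\min_q d^w(v_i,x_q)$, and let $f(X)$ be the $k$th largest of these $n$ numbers. The *$p$-$k$-max problem* is to minimize $f$. Since $f$ is continuous, it attains its minimum $z^*$ on a nonempty set $\mathcal X^*$.

Facilities are allowed to coincide. This does not affect $z^*$, because an additional location never increases $f$. The optimal $p$-element sets are therefore given by the tuples in $\mathcal X^*$ with distinct entries.

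By the definition of $f$,
$$
f(X)\le z\iff d^w(v_i,X)\le z\ \text{ for at least } n-k+1 \text{ customers}. \tag{2}
$$
As in [11], it is assumed throughout that $1\le k\le n-p$. Then $n-k+1>p$, so $z^*>0$. (For larger $k$, the optimal solutions are simply those that occupy at least $n-k+1$ customers.) In all $\mathcal O$-bounds, $p$ is fixed.

A product $e_1\times\dots\times e_p$ of edges, not necessarily distinct, is identified with the cube $[0,1]^p$, where convex hulls are taken. On this cube, the $2np$ route functions $d^w_\pm(v_i,x_q)$ are affine, and each depends on one coordinate. A *box* is a product of $p$ closed edge segments, which may be single points. It is the convex hull of its corners.

## 3. Equilibrium points: Locating one facility

Given a solution $X$, discard $k-1$ customers of largest weighted distance and allocate each remaining customer to a nearest facility, breaking ties arbitrarily. This produces *clusters* $C_1,\dots,C_p$, with $d^w(v,x_q)\le f(X)$ for all $v\in C_q$. The facility $x_q$ is *objective value defining* if equality holds for some $v\in C_q$.

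**Definition 3.1** (cf. [11]). For $i\ne j$, the set $EQ_{ij}$ of *equilibrium points* is the boundary in $A(G)$ of $\{x: d^w(v_i,x)=d^w(v_j,x)\}$. The set $Y$ consists of the points $y$ that are objective value defining in some optimal solution and satisfy $y\in EQ_{ij}$ and $d^w(v_i,y)=z^*$ for some $i\ne j$.

The following property is classical for centers [7] and is part of [11, Theorem 3.3]. It has a direct proof.

**Lemma 3.2.** *Every optimal solution has a facility in $Y$.*

**Proof.** Let $X\in\mathcal X^*$. Suppose that for every cluster there is a point at weighted distance less than $z^*$ from all its customers. By (2), these points would form a solution of value less than $z^*$. Hence some cluster $C_q$ has no such point. In particular, $y=x_q$ satisfies $d^w(v_i,y)=z^*$ for some $v_i\in C_q$.

Since $z^*>0$, a shortest path from $y$ to $v_i$ contains points $y_\nu\to y$ with $d^w(v_i,y_\nu)<z^*$. By the choice of $C_q$, each $y_\nu$ has $d^w(v_j,y_\nu)\ge z^*$ for some $v_j\in C_q$. Pass to a subsequence on which $j$ is constant. In the limit, $d^w(v_j,y)\ge z^*$, with equality because $v_j\in C_q$. The weighted distances to $v_i$ and $v_j$ thus agree at $y$ and differ at every $y_\nu$. Hence $y\in EQ_{ij}$, and $y\in Y$. □

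## 4. Short routes: Describing all optimal solutions

### 4.1. A finite dominating set based on boxes

Let $N(z)$ consist of the nodes of $G$ and the points $(e,t)$ at which a route function of $e$ equals $z$. Each edge contains at most $2n+2$ points of $N(z)$. By (1), $Y\subseteq N(z^*)$, so $Y$ is finite.

**Definition 4.1.** Let $X\in e_1\times\dots\times e_p$. A route function $\rho$ on this cube is *short at $X$* if $\rho(X)\le z^*$. Put
$$
B(X)=\{X'\in e_1\times\dots\times e_p:\ \text{every route function short at } X \text{ is short at } X'\}.
$$

**Theorem 4.2.** *Let $p\ge1$ and $1\le k\le n-p$. Then $\mathcal X^*$ is the union of the sets $B(X)$, $X\in\mathcal X^*$, and the following holds.*

*(a) Each of these sets is a box. Its corners lie in the FDS $\mathcal X^*\cap N(z^*)^p$, which has at most $m^p(2n+2)^p$ elements.*

*(b) There are at most $m^p(2n+1)^p$ different boxes.*

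*(c) In each box, one factor is a single point of $Y$. In particular, its dimension is at most $p-1$.*

**Proof.** By (1) and (2), a solution is optimal if and only if at least $n-k+1$ customers have a short route function. This property passes from $X$ to every point of $B(X)$. Hence $X\in B(X)\subseteq\mathcal X^*$ for every optimal $X$, which proves the first claim.

(a) Each condition $\rho\le z^*$ bounds a single coordinate from one side. So $B(X)$ is a box, and each end of each factor is a node or a point where some $\rho$ equals $z^*$.

(b) As a facility traverses an edge, each of its $2n$ route functions switches between short and not short at most once. At most $2n+1$ sets of short functions therefore occur on that edge. This leaves at most $m(2n+1)$ possibilities for each factor of $B(X)$.

(c) Otherwise, since $Y$ is finite, a point outside $Y$ could be chosen in every factor. These points would form an optimal solution, contradicting Lemma 3.2. □

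**Example 4.3.** Let $G$ be a path whose nodes are customers of weight one at positions $0,2,10,30$, and let $p=k=2$. Then $z^*=1$ and $Y=\{1\}$. Up to the order of the facilities, the boxes are $\{1\}\times[9,10]$, $\{1\}\times[10,11]$ and $\{1\}\times[29,30]$. The outlier is the customer at $30$ in the first two boxes and the customer at $10$ in the third.

### 4.2. The formulation in terms of cells

Let $p\ge2$, let $y\in Y$ lie on $e_1$, and let $Q=\{y\}\times e_2\times\dots\times e_p\cong[0,1]^{p-1}$. Consider the hyperplanes bounding $Q$, together with all hyperplanes $\rho=\rho'$, where $\rho,\rho'$ are route functions whose difference is not constant on $Q$. They subdivide $Q$ into closed *cells*. A *vertex* is a point of $Q$ that is the intersection of $p-1$ of these hyperplanes.

This is the subdivision $L^{eq}_g(y)$ of [11], and the vertices of all these subdivisions form the set called $V(L^{eq}(Y))$ there. The sets $\bar C^{eq}$ of [11, Theorem 4.9] are cells or faces of cells. That theorem is the inclusion "$\supseteq$" below; the reverse inclusion shows that no optimal solution is missed.

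**Corollary 4.4** (Schnepper et al. [11]). *Let $p\ge2$ and $1\le k\le n-p$. For every cell or face of a cell $P$,*
$$
P\cap\mathcal X^*=\operatorname{conv}\{\text{optimal vertices in } P\}.
$$
*Up to the order of the facilities, $\mathcal X^*$ is the union of these convex hulls over all $Q$ and $P$. The total number of vertices is $\mathcal O(m^pn^{2p-1})$.*

**Proof.** Assume that $P$ contains an optimal solution, since otherwise both sides are empty. No difference $\rho-\rho'$ changes sign on $P$, so one ordering sorts the route functions on all of $P$. At each point of $P$, the short functions form an initial part of this ordering. Choose $X\in P\cap\mathcal X^*$ with the fewest short functions. Then every optimal point of $P$ lies in $B(X)$, and Theorem 4.2 gives
$$
P\cap\mathcal X^*=P\cap B(X).
$$
This is a polytope, cut out of $P$ by inequalities $\rho\le z^*$. Since $y\in Y$, some route function $\rho_0$ of the first facility equals $z^*$ throughout $Q$, so these inequalities read $\rho\le\rho_0$. Hence the polytope is bounded by hyperplanes of the subdivision, and its extreme points are vertices. This proves the formula.

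The second statement follows from Lemma 3.2. Finally, there are at most $m(2n+2)\,m^{p-1}$ choices of $y$ and the edges. Each gives $\mathcal O(n^2)$ hyperplanes and thus $\mathcal O(n^{2p-2})$ vertices. □

This completes the proof of the main theorem of [11].

**Remark 4.5.** Theorem 4.4 of [11] concerns an arrangement in the whole cube, formed by its facets and the hyperplanes $\rho=\rho'$ for route functions that differ in customer or facility. It states that some vertex of one of these arrangements is optimal. In fact, every corner in Theorem 4.2 is such a vertex.

To see this, let $y\in Y\cap EQ_{ij}$ be the fixed facility, and let $\rho_0$ be a route function of it with value $z^*$. If $y$ is not a node, then on one side of $y$ the weighted distances to $v_i$ and $v_j$ are locally two different affine functions that agree at $y$. Their equation fixes the coordinate of $y$. Every other coordinate of the corner is $0$ or $1$, or is then fixed by an equation $\rho=\rho_0$.

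## 5. Computing the optimal set

### 5.1. Construction of the boxes

The distances between customers and nodes are assumed to be given, and arithmetic operations have unit cost. Condition (2) can then be tested in $\mathcal O(n)$ time.

**Algorithm 1.**

1. For all $i\ne j$ and $y\in EQ_{ij}$, put $z=d^w(v_i,y)$ and test whether $f(X)\le z$ for some $X\in\{y\}\times N(z)^{p-1}$. Let $z^*$ be the smallest $z$ that passes.
2. On each edge, take the points of $N(z^*)$ and the midpoints between consecutive ones. Let $T$ be the set of these pairs $(e,t)$.
3. Output $B(X)$ for all $X\in T^p$ with $f(X)\le z^*$.

**Theorem 5.1.** *For fixed $p$ and $1\le k\le n-p$, Algorithm 1 finds the optimal value and all boxes of Theorem 4.2 in $\mathcal O(m^pn^{p+2})$ time. If $z^*$ is known, $\mathcal O(m^pn^{p+1})$ time suffices.*

**Proof.** No value below the optimum passes in Step 1. The optimum does pass, by Theorem 4.2(a) and (c) applied to any corner. The short functions do not change strictly between consecutive points of $N(z^*)$, so every solution has the same short functions as some tuple in $T^p$ on the same edges. Optimality and $B(X)$ depend only on these functions. Hence Step 3 finds every box.

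On an edge, $d^w(v_i,\cdot)-d^w(v_j,\cdot)$ has at most three affine pieces, each containing at most two points of $EQ_{ij}$. So Step 1 considers $\mathcal O(mn^2)$ pairs $(y,z)$ and makes $\mathcal O((mn)^{p-1})$ tests for each. Step 2 takes $\mathcal O(mn\log n)$ time. Step 3 spends $\mathcal O(n)$ time on each of $\mathcal O(m^pn^p)$ tuples. □

The $\mathcal O(m^pn^{p+1})$ tuples of Step 1 depend neither on $k$ nor on $z^*$. Up to order, they include the corners of the boxes for every $k\le n-p$.

For comparison, the bound in [11] for finding the optimal vertices is $\mathcal O(m^pn^{2p+1}\log n)$. The general procedure given there for assembling them into faces takes a further $\mathcal O(n^{4p})$ time per subdivision.

### 5.2. Sharpness of the size bounds

**Example 5.2.** Take integers $\mu\ge s\ge1$ and put $z=s+1$. Join two nodes $u,u'$ by $\mu$ internally disjoint paths, each with two edges and total length $z$. For $i=1,\dots,s$, attach a customer $a_i$ to $u$ by an edge of length $z-i$, and a customer $b_i$ to $u'$ by an edge of length $i$. All weights are one.

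Take $p$ copies of this graph and link their nodes $u$ in a chain by edges of length $2z+1$. No point is then within distance $z$ of customers from two copies. Here $n=2ps$ and $m\le5p\mu$. Let $k=p(s-1)+1$, so that $k\le n-p$ and $n-k+1=p(s+1)$.

Since $d(a_i,b_i)=2z$, no point is at distance less than $z$ from more than $s$ customers. Hence $z^*\ge z$. A point is within distance $z$ of both $a_i$ and $b_i$ exactly if it lies on one of the $\mu$ paths at distance $i$ from $u$. Such a point reaches precisely the $s+1$ customers $a_i,\dots,a_s,b_1,\dots,b_i$, and every other point reaches at most $s$.

A copy has only $2s$ customers, so two facilities in one copy cannot reach $2(s+1)$ different customers. By (2), $z^*=z$, and the optimal solutions are those that select one of the $\mu s$ special points in each copy. Up to order, their number is
$$
(\mu s)^p\ \ge\ \Big(\frac{mn}{10p^2}\Big)^p .
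$$
As $\mathcal X^*$ is finite, any description of it as a union of convex hulls must list each of these solutions. For fixed $p$, the bounds in Theorem 4.2(a) and (b) are therefore attained on this family up to a constant factor.

## 6. Conclusions

Whether a solution of the $p$-$k$-max problem is optimal depends only on which routes have weighted length at most $z^*$, and each route involves only one facility. For fixed $p$ and $k\le n-p$, these two facts describe the optimal set by $\mathcal O(m^pn^p)$ boxes. Together with Lemma 3.2, they imply the convex hull theorem of [11].

## References

[1] B. Bhattacharya, Q. Shi, Improved algorithms to network $p$-center location problems, Comput. Geom. 47 (2014) 307–315.

[2] E. Carrizosa, F. Plastria, On minquantile and maxcovering optimisation, Math. Program. 71 (1995) 101–112.

[3] S.L. Hakimi, Optimum locations of switching centers and the absolute centers and medians of a graph, Oper. Res. 12 (1964) 450–459.

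[4] N. Christofides, P. Viola, The optimum location of multi-centres on a graph, Oper. Res. Q. 22 (1971) 145–154.

[5] R.L. Church, M.E. Meadows, Location modeling utilizing maximum service distance criteria, Geogr. Anal. 11 (1979) 358–373.

[6] J. Kalcsics, S. Nickel, J. Puerto, Multifacility ordered median problems on networks: A further analysis, Networks 41 (2003) 1–12.

[7] O. Kariv, S.L. Hakimi, An algorithmic approach to network location problems. I: The $p$-centers, SIAM J. Appl. Math. 37 (1979) 513–538. The single-facility case goes back to [3].

[8] V.S.T. Long, Generalized $k$-center problems with product constraints: Solution set characterizations and proximal algorithms, arXiv:2612.45768.

[9] E. Minieka, The $m$-center problem, SIAM Rev. 12 (1970) 138–139.

[10] T. Schnepper, Location Problems with $k$-max Functions: Modelling and Analysing Outliers in Center Problems, Ph.D. thesis, University of Wuppertal, 2017.

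[11] T. Schnepper, K. Klamroth, J. Puerto, M. Stiglmayr, A local analysis to determine all optimal solutions of $p$-$k$-max location problems on networks, Discrete Appl. Math. (2020), doi:10.1016/j.dam.2020.05.013.

[12] T. Schnepper, K. Klamroth, M. Stiglmayr, J. Puerto, Exact algorithms for handling outliers in center location problems on networks using $k$-max functions, European J. Oper. Res. 273 (2019) 441–451.

[13] H. Xu, J. Zhang, The $k$-center problem of uncertain points on graphs, arXiv:2504.14803.
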